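\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\re}{{\mathbb R}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cB}{{\mathcal{B}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bp}{{\boldsymbol{p}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sect}[1]{\bigskip\begin{center}\large\textbf{#1}\end{center}\medskip}
\newcommand{\eop}{{\hfill $\Box$}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{defi}{Definition}

\title{Cut tail restrictions for linear switching systems\\
with small or zero dwell time}
\author{Claude}
\date{Autonomous unpublished manuscript}

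\begin{document}
\maketitle

\begin{abstract}
Kamalov and Protasov proved that the stability of a linear switching system with
Hurwitz regimes and positive dwell times $m(A)$ can be tested on the laws whose
switching intervals do not exceed $m(A)+T_{cut}(A)$. This restriction loses its force
as the dwell time tends to zero, since a momentary switch splits any long interval.
We show that momentary switches do not count. For a compact set of Hurwitz matrices
and bounded dwell times $m(A)\ge 0$, it suffices to test the laws that satisfy, on
every time segment, an inequality between the total time $\tau$ spent in a regime $A$
and the time $a$ spent in the other regimes, each weighted by the sum of the moduli of
its eigenvalues. If $A$ has a real spectrum, this inequality gives
$$
\tau\ \le\ m(A)+T_{cut}(A)+\delta+13\,\bigl(m(A)+7\,|{\rm tr}\,A^{-1}|\bigr)\,a
$$
with any prescribed $\delta>0$, and with $\delta=0$ when $m$ is positive and continuous.
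For zero dwell time and a real spectrum, the term $T_{cut}(A)$ cannot be lowered.
For zero dwell time, the coefficient of $a$ is also optimal up to an absolute factor
on a class of matrices that includes the Jordan blocks of size at least two.
\end{abstract}

\sect{1. Introduction}

A compact set $\cA$ of real $d\times d$ matrices, called {\em regimes}, defines the
linear switching system $\dot\bx(t)=A(t)\bx(t)$, $t\ge0$, where the {\em switching law}
$A(\cdot)$ takes values in $\cA$. The maximal intervals on which the law is constant
are its {\em switching intervals}. Every regime has a {\em dwell time} $m(A)$. A law is
{\em admissible} if it has finitely many switches on each bounded segment and all
switching intervals of each regime $A$ have length at least $m(A)$. The system is
{\em stable} if the trajectories of all admissible laws tend to zero.

Which laws have to be examined to decide stability? Kamalov and Protasov~\cite{KP}
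associated to a Hurwitz matrix $A$ its {\em cut tail point} $T_{cut}(A)$, the last
moment at which a generic solution of $\dot\bx=A\bx$ lies on the boundary of its
symmetrized convex hull. The strongest case of their main theorem reads as follows.
\smallskip

\noindent\textbf{Theorem A}~\cite[Theorem 1]{KP}. {\em Let all regimes be Hurwitz and
have positive dwell times. Suppose that the trajectories tend to zero for every
admissible law in which the switching intervals of each regime $A$ are at most
$m(A)+T_{cut}(A)$. Then the system is stable.}
\smallskip

The proof rests on the Lyapunov multinorms constructed for finite control sets
in~\cite{PK}, where cut tail points also appear. The computation of the critical lengths
was developed further in~\cite{PK2}. Both~\cite{KP} and~\cite{PK} regard a positive
dwell time as indispensable, because without it a bound on the switching intervals is
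evaded by arbitrarily short visits to other regimes. For the same reason, the class of
laws in Theorem~A approximates every law as the dwell times tend to zero.

In this paper we remove that assumption. We bound the {\em total} time of a regime on
an arbitrary segment, no matter how often it is interrupted. For a matrix $B$ with
eigenvalues $\lambda_1,\dots,\lambda_d$, put $r(B)=\sum_j|\lambda_j|$. For a law
$A(\cdot)$, a regime $A$, and a bounded segment $J\subset\re_+$, let
$$
\tau_A(J)\,=\,{\rm mes}\,\{t\in J:\ A(t)=A\},\qquad
a_A(J)\,=\int_{\{t\in J:\ A(t)\ne A\}} r\bigl(A(t)\bigr)\,dt .
$$
We call $a_A(J)$ the {\em action} of the other regimes. Some weight is necessary here:
without dwell time, multiplying a regime by a large number shortens its intervals and
does not affect stability.

Our first fundamental theorem (Theorem~\ref{th.main}) states that it suffices to examine
the laws such that
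\begin{equation}\label{eq.main}
q_A\bigl(\tau_A(J)-m(A)\bigr)\ +\ 81\,a_A(J)^2\ \ge\ 1-\eps
\qquad\mbox{for all $A\in\cA$ and all $J$.}
\end{equation}
Here $q_A$ is a function that equals one up to $T_{cut}(A)$, is smaller than one
afterwards, and tends to zero. The number $\eps>0$ is arbitrarily small. If $m$ is
positive and continuous (continuity is automatic for finite $\cA$), one can take
$\eps=0$. Applying~(\ref{eq.main}) only to the switching intervals $J$ then gives
precisely the restriction of Theorem~A. For the other segments, (\ref{eq.main}) says
that the time $m(A)+T_{cut}(A)$ can be exceeded only at the price of a definite action
of the other regimes. This price does not vanish with the dwell time and does not
depend on the eigenvectors or on the norms of the matrices.

Theorem~\ref{th.groups} adds similar restrictions for groups of regimes. In Section~4 we
turn~(\ref{eq.main}) into explicit linear inequalities. In Section~5 we show that, for
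zero dwell time, the square in~(\ref{eq.main}) cannot be replaced by a higher power, and
we prove the sharpness statements of the abstract. The numerical constants are not
claimed to be optimal.

Let us indicate the origin of the tools. We use Barabanov's norms~\cite{B}. The idea of
estimating a regime through its spectrum by a Markov-type inequality for exponentials
is due to Protasov and Jungers~\cite{PJ}. Lemma~\ref{l.markov} is a variant of Newman's
inequality~\cite{N}. Its proof and that of Proposition~\ref{p.half}(b) use Blaschke
products in the way Newman did. A second-order estimate in a different problem, the
discretization of systems with dwell time, was obtained in~\cite{MP}. Linear
constraints imposed on all time segments are familiar from the average dwell
time~\cite{HM} and the average activation time~\cite{ML}. There they single out a
stable class of laws, whereas here they single out a class that decides the stability
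of all laws.

Throughout the paper we make two assumptions.
\smallskip

\noindent\textbf{Assumption 1.} Every regime is a Hurwitz matrix.
\smallskip

\noindent\textbf{Assumption 2.} The function $m:\cA\to[0,+\infty)$ is bounded. It may
vanish for some or for all regimes.

\sect{2. Cut tail points and the tail function}

For a Hurwitz matrix $A$, let $\cP_A$ be the space of the {\em quasipolynomials}
$f(t)=\varphi(e^{tA})$, where $\varphi$ is a real linear functional on matrices. This
space is invariant under shifts and differentiation, and its dimension is the degree of
the minimal polynomial of $A$. We write $\|f\|=\sup_{t\ge0}|f(t)|$.

\begin{defi}
The {\em tail function} of $A$ is
$$
q_A(T)\,=\,\max\,\{f(T):\ f\in\cP_A,\ \|f\|\le1\},\qquad T\ge0 .
$$
For $T<0$, we set $q_A(T)=1$.
\end{defi}

By the shift invariance, $q_A$ is non-increasing and $q_A(0)=1$.
By~\cite[Theorem~2]{KP},
\begin{equation}\label{eq.cut}
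q_A(T)<1\quad\Longleftrightarrow\quad T>T_{cut}(A),
\end{equation}
and the reader may take this as the definition of $T_{cut}$. Thus, the tail function
measures the loss caused by a long stay in one regime. The next lemma bounds the effect
of a short stay.

\begin{lemma}\label{l.markov}
For every Hurwitz matrix $B$, every $f\in\cP_B$, and every $h>0$,
$$
\sup_{k\in{\mathbb Z}_+}\bigl|f(kh+h)-f(kh)\bigr|\ \le\
9\,h\,r(B)\,\sup_{k\in{\mathbb Z}_+}|f(kh)| .
$$
\end{lemma}
{\tt Proof.} By the shift invariance, it suffices to estimate $f(h)-f(0)$ assuming that
$|f(kh)|\le1$ for all $k\ge0$. Let $f(t)=\varphi(e^{tB})$ and $D=e^{hB}-I$. The
eigenvalues $\omega_j=e^{h\lambda_j}-1$ of $D$ have negative real parts, and
$R:=\sum_j|\omega_j|\le h\,r(B)$. For ${\rm Re}\,z>0$, the rational function
$$
g(z)\,=\,\varphi\bigl((zI-D)^{-1}\bigr)\,=\,\sum_{k\ge0}f(kh)\,(1+z)^{-k-1}
$$
satisfies $|g(z)|\le(|1+z|-1)^{-1}\le1/{\rm Re}\,z$. Let $\omega_j^*$ be the inverse of
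$\omega_j$ with respect to the circle $|z-R|=R$. The function
$$
\Psi(z)\,=\,z^2g(z)\prod_{j=1}^d\frac{z-\omega_j}{z-\omega_j^*}
$$
has no finite poles on or outside this circle. On the circle we have
$|z|^2=2R\,{\rm Re}\,z$, and the modulus of the $j$th factor of the product equals
$|\omega_j-R|/R\le1+|\omega_j|/R$. Hence $|\Psi|\le2eR$ there.

At infinity, $g(z)=f(0)z^{-1}+(f(h)-f(0))z^{-2}+O(z^{-3})$. Therefore, the mean value of
$\Psi$ over the circle is
$$
f(h)-f(0)\ +\ f(0)\Bigl(R+\sum_j(\omega_j^*-\omega_j)\Bigr).
$$
Since $|\omega_j^*-\omega_j|=|\omega_j-R|-R^2/|\omega_j-R|\le2|\omega_j|$, we obtain
$|f(h)-f(0)|\le(2e+3)R<9R$.
\eop

\sect{3. The first fundamental theorem}

A {\em letter} is a pair $(A,t)$ with $A\in\cA$, $t>0$, and $t\ge m(A)$. A {\em word}
$w$ is a finite sequence of letters $(A_1,t_1),\dots,(A_n,t_n)$, in which neighbouring
regimes may coincide. It has the duration $|w|=\sum t_k$ and the product
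$\Pi(w)=e^{t_nA_n}\cdots e^{t_1A_1}$. An infinite sequence of letters of infinite total
duration defines an admissible law.

The system is {\em exponentially stable} if $\|\Pi(w)\|\le Ce^{-\gamma|w|}$ for all
words, with some $C,\gamma>0$. This implies stability, since the matrices $e^{tA}$ decay
exponentially, uniformly over the compact set $\cA$. If $m\equiv0$, the same estimate
extends to all measurable laws by approximation in $L_1$.

\begin{defi}
An admissible law is {\em $\eps$-balanced} if it satisfies~{\rm(\ref{eq.main})}.
\end{defi}

\begin{theorem}\label{th.main}
Let a system satisfy Assumptions~1 and~2, and let $\eps\in(0,1)$. If the trajectories of
all $\eps$-balanced laws tend to zero, then the system is exponentially stable. If $m$
is positive and continuous on $\cA$, then this is also true for $\eps=0$.
\end{theorem}

We need two classical facts on the joint spectral radius
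$\rho(\Sigma)=\lim_n\sup_{S_k\in\Sigma}\|S_n\cdots S_1\|^{1/n}$, see~\cite{B,J}. A set
of matrices is {\em irreducible} if it has no nontrivial common invariant subspace.
\smallskip

\noindent\textbf{Theorem B.} {\em Let $\Sigma\ne\{0\}$ be a bounded set of real matrices.
If they have a common block triangular form, then $\rho(\Sigma)$ is the largest of the
joint spectral radii of the diagonal blocks. If $\Sigma$ is irreducible, then there is a
norm such that $\sup_{S\in\Sigma}|S\bx|=\rho(\Sigma)|\bx|$ for all $\bx$.}
\smallskip

Every letter can be cut into letters of duration at most $\ell=2\sup m+2$. Hence, for
each $T>0$, every word can be cut into words of durations in $[T,T+\ell]$ and a remainder
shorter than $T$. Consequently, for each $T>0$, the exponential stability is equivalent to
\begin{equation}\label{eq.jsr}
\rho\,\bigl(\{\Pi(w):\ T\le|w|\le T+\ell\}\bigr)\ <\ 1 .
\end{equation}

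In the following lemma the growth is maximized per letter and not per unit of time.
This allows us to change the durations of letters at no cost, however unstable the
system is.

\begin{lemma}\label{l.extr}
Let $\cA$ be irreducible and not exponentially stable, and let $\eps$ be as in
Theorem~\ref{th.main}. Then there are a number $\rho\ge1$, a seminorm $N$, a point
$\bx_0$, and letters $(A_k,t_k)$, $k\ge1$, with $\sum t_k=\infty$, such that
$N(e^{tA}\bx)\le\rho N(\bx)$ for all letters $(A,t)$ and all $\bx$, and the points
$\bx_k=e^{t_kA_k}\bx_{k-1}$ satisfy
\begin{equation}\label{eq.extr}
(1-\eps/2)\,\rho^k\ \le\ N(\bx_k)\ \le\ \rho^k,\qquad k\ge0 .
\end{equation}
\end{lemma}
{\tt Proof.} Let $\Sigma$ be the set of the matrices $e^{tA}$ over all letters. It is
bounded by Assumption~1, and it is irreducible. Take $\rho=\rho(\Sigma)$ and the norm
$|\cdot|$ from Theorem~B. If $\rho<1$, then~(\ref{eq.jsr}) holds. So $\rho\ge1$. For
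$\eps>0$, fix numbers $\theta_k\in(0,1)$ with $\prod\theta_k\ge1-\eps/2$.

{\tt Case 1: $\rho>1$ or $\inf m>0$.} Put $N=|\cdot|$, take $|\bx_0|=1$, and choose the
letters successively so that $|\bx_k|\ge\theta_k\rho\,|\bx_{k-1}|$. The total duration is
infinite. This is clear if $\inf m>0$, and for $\rho>1$ it holds because the points
$\bx_k$ are unbounded. If $m$ is positive and continuous, then $\inf m>0$ and
$\Sigma\cup\{0\}$ is compact. The supremum in Theorem~B is then attained, and we can
take $\theta_k=1$, which covers $\eps=0$.

{\tt Case 2: $\rho=1$ and $\inf m=0$.} The seminorms
$N_T(\bx)=\sup_{|w|\ge T}|\Pi(w)\bx|\le|\bx|$ decrease in $T$. Hence they converge to a
seminorm $N$, uniformly on the unit ball. The maximum of $N_T$ on this ball equals one,
since otherwise~(\ref{eq.jsr}) holds. So there is $\bx_0$ with $N(\bx_0)=1$. No letter
increases $N_T$, and therefore no letter increases $N$. Cutting off an initial part of a
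word, we get $N_{T+1+\ell}(\bx)\le\sup_{|w|\ge1}N_T(\Pi(w)\bx)$, and in the limit
$$
N(\bx)\,=\,\sup_{|w|\ge1}N\bigl(\Pi(w)\bx\bigr).
$$
Starting from $\bx_0$, choose successively words of duration at least one, the $k$th of
which multiplies $N$ by at least $\theta_k$. Since $N$ does not increase from letter to
letter, their concatenation satisfies~(\ref{eq.extr}).
\eop

\noindent{\tt Proof of Theorem~\ref{th.main}.} Suppose that the system is not
exponentially stable. We have to find an $\eps$-balanced law with a trajectory that does
not tend to zero.

Bring $\cA$ to a block triangular form with irreducible diagonal blocks.
By~(\ref{eq.jsr}) and Theorem~B, one of the diagonal systems is not exponentially
stable. We keep its regimes labelled by the elements of $\cA$. Passing to a diagonal
block does not increase $q_A$ and $r(A)$, and each trajectory of the block is a component
of a trajectory of the whole system. So we may assume that $\cA$ is irreducible.

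Take the law from Lemma~\ref{l.extr}. Its trajectory does not tend to zero, and it
remains to verify~(\ref{eq.main}). Fix $A$ and $J$. We may assume that $\tau_A(J)>0$.
Let $i$ and $j$ be the indices of the first and the last letters of the regime $A$ that
overlap $J$ in a set of positive length. Consider the word formed by the $n=j-i+1$
letters with the indices $i,\dots,j$. Let $\tau$ be the total duration of its letters of
the regime $A$, let $(B_1,h_1),\dots,(B_s,h_s)$ be its other letters, and let
$a=\sum_\nu h_\nu r(B_\nu)$. Then $\tau\ge\tau_A(J)$ and $a\le a_A(J)$.

For ${\bf k}\in{\mathbb Z}_+^s$, denote by $\Pi_{\bf k}$ the product of this word with
each duration $h_\nu$ replaced by $k_\nu h_\nu$. Choose $\bp$ such that
$|(\bp,\cdot)|\le N(\cdot)$ and $(\bp,\bx_j)=N(\bx_j)$, and set
$$
F({\bf k})\,=\,\rho^{-j}\,(\bp,\,\Pi_{\bf k}\bx_{i-1}).
$$
Each of the $n$ factors of $\Pi_{\bf k}$ either corresponds to a letter or is the
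identity, so it multiplies $N$ by at most $\rho$. Denoting by ${\bf 0},{\bf 1},{\bf 2}$
the vectors with all entries $0,1,2$, we obtain from~(\ref{eq.extr})
\begin{equation}\label{eq.F1}
\sup|F|\le1,\qquad F({\bf 1})\ge1-\eps/2 .
\end{equation}
Further, $\Pi_{\bf 0}=e^{\tau A}$. The quasipolynomial
$t\mapsto\rho^{-j}(\bp,e^{(m(A)+t)A}\bx_{i-1})$ belongs to $\cP_A$, and its norm is at
most $\rho^{i-j}\le1$. Hence
\begin{equation}\label{eq.F0}
F({\bf 0})\ \le\ q_A\bigl(\tau-m(A)\bigr).
\end{equation}

Consider the space, with the supremum norm, of the bounded functions on
${\mathbb Z}_+^s$ that have the form $f(k_\nu h_\nu)$, $f\in\cP_{B_\nu}$, in each
variable $k_\nu$ when the other variables are fixed. It contains $F$ and is invariant
under the shifts $E_\nu:k_\nu\mapsto k_\nu+1$. We have $\|E_\nu\|\le1$ and, by
Lemma~\ref{l.markov}, $\|E_\nu-I\|\le9h_\nu r(B_\nu)$. Therefore, $E=E_1\cdots E_s$
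satisfies $\|E-I\|\le9a$. Applying $(E-I)^2$ to $F$ gives
$$
\bigl|F({\bf 2})-2F({\bf 1})+F({\bf 0})\bigr|\ \le\ 81a^2 ,
$$
which also holds trivially for $s=0$. Together with~(\ref{eq.F1}) and~(\ref{eq.F0}),
this yields
$$
q_A\bigl(\tau-m(A)\bigr)\ \ge\ 2F({\bf 1})-F({\bf 2})-81a^2\ \ge\ 1-\eps-81a^2 .
$$
Since $q_A$ is non-increasing, (\ref{eq.main}) follows.
\eop

\begin{remark}
{\em By~(\ref{eq.cut}), every $0$-balanced law satisfies the restriction of Theorem~A.
If $9\,m(B)r(B)\ge1$ for all regimes $B$, the two classes of laws coincide. Thus, the
gain of Theorem~\ref{th.main} concerns systems in which some dwell times are small or
zero. The next theorem gives further restrictions for any dwell times. It also prevents
a law from imitating one regime by switching among nearby regimes of the same group.}
\end{remark}

For an exponentially stable subsystem $\cB\subset\cA$, define $\tau_\cB(J)$ as the time
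spent in $\cB$ and $a_\cB(J)$ as the action of the regimes outside $\cB$. Let
$Q_\cB(T)$ be the supremum of $\varphi(\Pi(w))$ over the words $w$ of $\cB$ with
$|w|\ge T$ and over the linear functionals $\varphi$ such that $|\varphi(\Pi(v))|\le1$
for all words $v$ of $\cB$. The symmetrized convex hull of the products $\Pi(v)$ is a
neighbourhood of zero in their linear span. Hence $Q_\cB(T)\to0$ as $T\to\infty$.

\begin{theorem}\label{th.groups}
Let $\cA$ be split into finitely many exponentially stable subsystems (groups). Then,
for $\eps\in(0,1)$, it suffices in Theorem~\ref{th.main} to test the $\eps$-balanced laws
such that
$$
Q_\cB\bigl(\tau_\cB(J)\bigr)+81\,a_\cB(J)^2\ \ge\ 1-\eps
$$
for all $J$ and for every nonempty subset $\cB$ of every group. If $\cA$ is finite and
$m>0$, one can take $\eps=0$.
\end{theorem}
{\tt Proof.} Call a nonempty word a {\em syllable} if all its regimes lie in one group.
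The set $\Sigma$ of the products of syllables is bounded, and $\Sigma\cup\{0\}$ is
compact if $\cA$ is finite and $m>0$. Hence Lemma~\ref{l.extr} holds, with the same
proof, for syllables in place of letters. Pass to an irreducible block and take the
resulting law.

Consider the first and the last letters of $\cB$ that overlap $J$. Let them lie in the
$i$th and the $j$th syllables, both of which belong to the group containing $\cB$. Define
$F$ from the syllables $i,\dots,j$ as before, varying only the letters outside $\cB$
located between those two letters. A modified syllable is a syllable or is empty,
so~(\ref{eq.F1}) and the estimate of the second difference remain valid.

Now $\Pi_{\bf 0}=\Pi(w'')\Pi(w)\Pi(w')$, where $w$ is a word of $\cB$ with
$|w|\ge\tau_\cB(J)$, and $w',w''$ are possibly empty words of the group containing
$\cB$. If $w$ is replaced by any word of $\cB$, this product is still that of at most one
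syllable. Therefore, $F({\bf 0})\le Q_\cB(\tau_\cB(J))$, and the inequality follows as
above. The law is $\eps$-balanced, because $Q_{\{A\}}(T)\le q_A(T-m(A))$.
\eop

\sect{4. Estimating the tail function and the time of a regime}

To make~(\ref{eq.main}) explicit we need upper bounds for $q_A$. Let
$\alpha(A)=\min_j|{\rm Re}\,\lambda_j|$. If $A$ has real eigenvalues
$-\mu_1,\dots,-\mu_d$, we also put
$$
L(A)\,=\,\sum_{j=1}^d\frac1{\mu_j}\,=\,|{\rm tr}\,A^{-1}| .
$$
The first two estimates are of a standard type, and we prove them to fix the constants.

\begin{prop}\label{p.half}
Let $A$ be a Hurwitz matrix. Then {\rm(a)} $q_A(4d/\alpha(A))<1/8$; {\rm(b)} if the
spectrum is real, then $q_A(7L(A))<1/2$.
\end{prop}
{\tt Proof.} Let $f\in\cP_A$ and $\|f\|\le1$.

(a) The eigenvalues $z_1,\dots,z_d$ of $S=e^{2A/\alpha}$ are less than $1/7$ in modulus.
By Newton's interpolation formula and the Cayley--Hamilton theorem,
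$S^{2d}=\sum_{j=0}^{d-1}c_j\prod_{i\le j}(S-z_iI)$, where $c_j$ is the sum of all
$\binom{2d}{j}$ monomials of degree $2d-j$ in $z_1,\dots,z_{j+1}$. Expanding in powers
of $S$, we obtain
$$
|f(4d/\alpha)|\ \le\ \sum_{j=0}^{d-1}\binom{2d}{j}\,7^{\,j-2d}\Bigl(\frac87\Bigr)^{j}
\ \le\ \frac{4^d\,8^{d-1}}{49^d}\ <\ \frac18 .
$$

(b) Let $\hat f$ be the Laplace transform of $f$ and let $\eta=1/(2L)$. The rational
function $\hat f(z)\prod_j\frac{z+\mu_j}{z-\mu_j-2\eta}$ has no poles in the half-plane
${\rm Re}\,z\le\eta$ and vanishes at infinity. Its modulus is at most $1/\eta$ on the
boundary line, hence in the whole half-plane. On the rays $z=(-1\pm i)u$, $u\ge0$, we
have
$$
|z-\mu_j-2\eta|\le|z-\mu_j|\,e^{2\eta/\mu_j},\qquad
|z-\mu_j|\le|z+\mu_j|\,e^{2u/\mu_j}.
$$
The first inequality follows from $|z-\mu_j|\ge\mu_j$. The second holds because the
derivative of $\ln\frac{1+2v+2v^2}{1-2v+2v^2}$ equals $\frac{4-8v^2}{1+4v^4}\le4$. Thus,
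$|\hat f(z)|\le2eL\,e^{2Lu}$ on these rays. Inverting the Laplace transform along them
gives
$$
|f(7L)|\ \le\ \frac{\sqrt2}{\pi}\int_0^\infty2eL\,e^{-5Lu}\,du\ =\
\frac{2\sqrt2\,e}{5\pi}\ <\ \frac12 .
$$
\eop

Let the spectrum be real and let $n=\dim\cP_A$, $H=7L(A)$. We use two classical
facts~\cite{KS}. A nonzero solution of a homogeneous linear ODE of order $k$ with
constant coefficients and real characteristic roots has at most $k-1$ real zeros,
counting multiplicities. Every $n$-dimensional Chebyshev space on a segment contains a
function of norm one with $n$ points of alternance.

So there are $P\in\cP_A$ of norm one on $[0,H]$ and points $t_1<\dots<t_n$ of this
segment with $P(t_i)=(-1)^{n-i}$. By Proposition~\ref{p.half}(b), $\|P\|=1$ and $t_n<H$.
Since $P'$ has at most $n-1$ zeros, we have $t_1=0$, and $P'$ vanishes only at
$t_2,\dots,t_n$. In particular, $P'(0)\ne0$, and $P$ decreases on $[t_n,\infty)$. The
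$i$th Lagrange function of $\cP_A$ with the nodes $t_1,\dots,t_n$ has the sign
$(-1)^{n-i}$ to the right of $t_n$. Interpolating at these nodes, we conclude that
\begin{equation}\label{eq.cheb}
t_n=T_{cut}(A),\qquad q_A(T)=P(T)\quad\mbox{for }\ T\ge T_{cut}(A).
\end{equation}

\begin{prop}\label{p.quad}
If $A$ is a Hurwitz matrix with a real spectrum, then
$q_A(T_{cut}+s)\le1-s^2/(2H^2)$ for all $s\in[0,H]$.
\end{prop}
{\tt Proof.} If $n=1$, then $T_{cut}=0$, and the convexity of $P$ gives
$P(s)\le1-s/(2H)$, which suffices. Let $n\ge2$. The function
$$
g(t)\,=\,P(t)-1+\frac{(t-t_n)^2}{2H^2}
$$
belongs to $\cP_A+{\rm span}\{1,t,t^2\}$, so it has at most $n+2$ zeros. For $i<n$, the
sign of $g(t_i)$ is $(-1)^{n-i}$, which gives $n-2$ zeros to the left of $t_{n-1}$. Since
$g(t_n+H)<0$ and $g(t)\to+\infty$, there is a zero to the right of $t_n+H$.

On the segment $[t_{n-1},t_n+H]$, the function $g$ is negative at both ends and has a
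multiple zero at $t_n$. If it took a positive value there, it would change sign twice
and so would have at least four zeros on this segment, counting multiplicities. The total
would be at least $n+3$, which is impossible. Hence $g\le0$ on this segment, and it
remains to use~(\ref{eq.cheb}).
\eop

The square in Proposition~\ref{p.quad} matches the square in~(\ref{eq.main}). This is
why, for a real spectrum, a linear restriction holds right from the cut tail point. It
is part (b) of our second main result.

\begin{theorem}\label{th.lin}
Let a system satisfy Assumptions~1 and~2. Fix numbers $T(A)$, $A\in\cA$, and $q<1$ such
that $q_A(T(A))\le q$ for all $A$. Fix $\delta>0$, or $\delta=0$ if $m$ is positive and
continuous. Suppose that the trajectories tend to zero for every admissible law that has
the following two properties on all segments $J$.

{\rm(a)} For every regime $A$,
$$
\tau_A(J)\ \le\ \bigl(m(A)+T(A)\bigr)\Bigl(1+\frac{10\,a_A(J)}{\sqrt{1-q}}\Bigr).
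$$

{\rm(b)} For every regime $A$ with a real spectrum,
$$
\tau_A(J)\ \le\ m(A)+T_{cut}(A)+\delta+13\,\bigl(m(A)+7L(A)\bigr)\,a_A(J).
$$
Then the system is exponentially stable.
\end{theorem}
{\tt Proof.} Choose $\eps\le\min\{0.19(1-q),\,0.02\}$ so that
$7L(A)\sqrt{2\eps}\le\delta$ for all regimes with a real spectrum, with $\eps>0$ if
$\delta>0$. This is possible because $\cA$ is compact. By Theorem~\ref{th.main}, it is
enough to show that every $\eps$-balanced law satisfies (a) and (b).

Cut $J$ into $k$ segments with $\tau_A=m(A)+T(A)$ and a remainder with a smaller value
of $\tau_A$. By~(\ref{eq.main}), the action on each of the $k$ segments is at least
$\sqrt{1-q}/10$. So $k\le10\,a_A(J)/\sqrt{1-q}$, which gives (a).

For (b), cut $J$ into segments with $\tau_A=m(A)+H$ and a remainder $J'$ with a smaller
value. On each of the former we have $81a_A^2\ge0.48$. Hence $13a_A\ge1$, that is,
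$\tau_A\le13(m(A)+H)a_A$. For the remainder, let $s=\tau_A(J')-m(A)-T_{cut}(A)<H$. If
$s>0$, then Proposition~\ref{p.quad} and~(\ref{eq.main}) give
$s^2\le2H^2(81a_A(J')^2+\eps)$. So in any case $s\le13Ha_A(J')+\delta$. Summing these
inequalities, we obtain (b).
\eop

For a finite set $\cA$, any numbers $T(A)>T_{cut}(A)$ can be used in (a). For every
$\cA$, one can take $T(A)=4d/\alpha(A)$ and $q=1/8$. In particular, let $m\equiv0$ and
$R=\max_{B\in\cA}r(B)$. Then the stability under arbitrary switching is decided by the
laws in which, for each regime $A$, the other regimes occupy in the long run at least the
fraction $\alpha(A)/(\alpha(A)+43\,dR)$ of the time.

\begin{ex}
{\em For $A={\rm diag}\,(-0.2,-0.5)$, we have $T_{cut}=3.8687\ldots$, see~\cite{KP}. The
conditions $P(T_{cut})=1$ and $P'(T_{cut})=0$ give
$q_A(T_{cut}+s)=\frac13(5e^{-0.2s}-2e^{-0.5s})$, so $q_A(8)<0.646$. Let $A$ belong to a
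system without dwell time whose other regimes are Hurwitz and satisfy $r(B)\le1$.
Theorem~\ref{th.main} with $\eps=0.01$ allows us to discard every law that, on some
segment, spends time $8$ in the regime $A$ and less than $0.065$ in the other regimes.}
\end{ex}

\sect{5. Sharpness of the restrictions}

In this section $m\equiv0$. A matrix is {\em nonderogatory} if each of its eigenvalues
has only one Jordan block.

\begin{theorem}\label{th.sharp}
{\rm(a)} Let $A$ be a Hurwitz matrix with a real spectrum, $0\le T<T_{cut}(A)$, and
$C>0$. Then there is a Hurwitz matrix $B$ such that the system $\{A,B\}$ is not stable,
although the trajectories tend to zero for all laws with
\begin{equation}\label{eq.TC}
\tau_A(J)\ \le\ T+C\,a_A(J)\qquad\mbox{for all }J .
\end{equation}

{\rm(b)} Let $A$ be a nonderogatory Hurwitz matrix with a real spectrum and
$\alpha(A)L(A)\ge2$. Then the same conclusion holds for $C=L(A)/5$ and every $T\ge0$.

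{\rm(c)} For all $\beta>2$ and $C>0$, Theorem~\ref{th.main} becomes false, already for
$d=2$, if $81a_A(J)^2$ in~{\rm(\ref{eq.main})} is replaced by $Ca_A(J)^\beta$.
\end{theorem}

Thus, for the matrices in (b), the best coefficient of the action lies between $L(A)/5$
and $91L(A)$. For a Jordan block of size $d\ge2$, we have $L=d/\alpha$, so the order
$d/\alpha$ obtained for general spectra cannot be improved either. Parts (b) and (c) are
based on the following construction.

\begin{lemma}\label{l.slide}
Let $A$ be a nonderogatory Hurwitz matrix with a real spectrum, and let
$L_1=\sum_{j\le k}1/\mu_j$ and $L_2=\sum_{j>k}1/\mu_j$, where $1\le k<d$. Then there is a
Hurwitz matrix $B$ with $r(B)<2.1/\sqrt{L_1L_2}$ such that $\{A,B\}$ is not stable, and
every law having a trajectory that does not tend to zero satisfies
$\tau_A([t,t+M])\to M/2$ as $t\to\infty$, for each $M>0$.
\end{lemma}
{\tt Proof.} Here $|\cdot|$ is the Euclidean norm. Let $\bb$ be the vector with the
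entries $b_j=\sqrt{2/\mu_j}$, so that $|\bb|^2=2L$. Let $W$ be the lower triangular
matrix with $W_{jj}=b_j^2/2$ and $W_{ij}=b_ib_j$ for $i>j$. Then $W+W^T=\bb\bb^T$. Hence
no eigenvector of $W$ is orthogonal to $\bb$, and $W$ is nonderogatory. After a change
of basis we can assume that $A=-W^{-1}$. Then $(A\bz,\bz)\le0$ for all $\bz$.

Put $y_j=b_j/(2L_1)$ for $j\le k$ and $y_j=-b_j/(2L_2)$ for $j>k$. Then $(\bb,\by)=0$
and $|\by|^2=L/(2L_1L_2)$. The sum
$$
(\bb,W\by)\,=\,\sum_i b_i^2\Bigl(\sum_{j<i}b_jy_j+\frac12\,b_iy_i\Bigr)
$$
is the area of a triangle with the base $2L$ and the height $1$, cut into trapezoids of
widths $b_i^2$. So it equals $L$, and $|W\by|\ge L/|\bb|=\sqrt{L/2}$. The vectors
$\be=W\by/|W\by|$ and $\bv=A\be=-\by/|W\by|$ are orthogonal, and
$0<|\bv|\le1/\sqrt{L_1L_2}$. Define
$$
B\,=\,\be\bv^T-\bv\be^T-\gamma\,(I-\be\be^T),\qquad\gamma>0 .
$$
On the plane spanned by $\be$ and $\bv$, this matrix has the trace $-\gamma$ and the
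determinant $|\bv|^2$. On the orthogonal complement it equals $-\gamma I$. So $B$ is
Hurwitz, and $r(B)<2.1|\bv|$ for small $\gamma$. Since $(A+B)\be=0$, the Lie product
formula shows that the system is not exponentially stable. By Theorem~\ref{th.main}, it
is not stable.

The Euclidean norm does not increase along trajectories. Suppose that it tends to a
positive limit, say to one. Every sequence of time shifts tending to infinity has a
subsequence along which the trajectory converges locally uniformly to some $\bz(t)$ and
the indicator of the regime $B$ converges weakly-$*$ to some $\chi(t)\in[0,1]$. We have
$\dot\bz=((1-\chi)A+\chi B)\bz$ and $|\bz|\equiv1$. Since $(B\bz,\bz)<0$ for
$\bz\ne\pm\be$, it follows that $\chi=0$ a.e. on the open set $\{t:\bz(t)\ne\pm\be\}$.
This set is empty: by analyticity, a nonzero solution of $\dot\bz=A\bz$ cannot have a
constant norm on an interval. So $\bz$ is constant, $(1-2\chi)\bv=0$, and $\chi=1/2$ a.e.
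\eop

\noindent{\tt Proof of Theorem~\ref{th.sharp}.} (a) Since $T_{cut}>0$, we have $n\ge2$.
Choose $0<T_1<T_2<T_{cut}$ with $T_2-T_1>T$, and put $h=(T_2-T_1-T)/(2dC)$. Take the
function $P$ from Section~4 and change its sign, if necessary, so that $P(0)=1$. Then
$P'(0)<0$. For $\theta\in[-1,1]$, define $g_\theta\in\cP_A$ by
$$
g_\theta(0)=0,\qquad g_\theta(t_i)=-P(t_i)\quad(1<i<n),\qquad
g_\theta(t_n)=\theta P(t_n).
$$
For a sufficiently small $c>0$, all the functions $f_\theta=P+cg_\theta$ satisfy
$f_\theta(0)=1$ and $|f_\theta|<1$ on $(0,T_2]$, while $\|f_{-1}\|=1<\|f_1\|$. By
compactness, $|f_\theta|\le1-\kappa$ on $[T_1,T_2]$, with $\kappa>0$ independent of
$\theta$. By continuity in $\theta$, one of these functions, say $f$, has the norm
$1+\eta$ with $0<\eta\le\kappa(1-e^{-h})$.

Take a vector $\by$ whose minimal polynomial is that of $A$. Then
$f(t)=(\bp,e^{tA}\by)$ for some $\bp$, and $(\bp,\by)=1$. For $\gamma\in(0,1)$, let
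$$
B\,=\,\by\bp^T-(1+\gamma)I .
$$
Its eigenvalues are $-\gamma$ and $-1-\gamma$, so $B$ is Hurwitz and $r(B)<2d$. Let
$|f(t_*)|=1+\eta$. For $\gamma=0$ and $t\to\infty$, the matrix $e^{tB}e^{t_*A}$ tends to
$\by\bp^Te^{t_*A}$, whose spectral radius is $1+\eta$. Fixing a large $t$ and then a
small $\gamma>0$, we get a periodic law with an unbounded trajectory.

Now let a law satisfy~(\ref{eq.TC}). Denote by $\tau(s,t)$ and $u(s,t)$ the times spent
in $A$ and in $B$ on $[s,t]$, and by $du$ the Lebesgue measure restricted to the
intervals of $B$. Let $X(t,s)=e^{-(1+\gamma)u(s,t)}e^{\tau(s,t)A}$ and
$\xi(t)=(\bp,\bx(t))$. By the variation of constants,
\begin{equation}\label{eq.var}
\bx(t)\,=\,X(t,0)\bx(0)+\int_0^tX(t,s)\,\by\ \xi(s)\,du(s).
\end{equation}
We claim that, for every $s$,
\begin{equation}\label{eq.ker}
\int_s^\infty\bigl|f(\tau(s,t))\bigr|\,e^{-(1+\gamma)u(s,t)}\,du(t)\ \le\
\frac1{1+\gamma}\,.
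\end{equation}
This is clear if $\tau(s,t)\le T_2$ for all $t$. Otherwise, by~(\ref{eq.TC}), the segment
$\{t:T_1\le\tau(s,t)\le T_2\}$ contains time at least $h$ of the regime $B$. The factor
$|f|$ is at most $1$ before this segment, at most $1-\kappa$ on it, and at most $1+\eta$
after it. If $u_0$ is the value of $u(s,t)$ at its left end, the integral is at most
$$
\frac1{1+\gamma}\Bigl(1+e^{-(1+\gamma)u_0}\bigl(\eta-\kappa(1-e^{-h})\bigr)\Bigr),
$$
which proves~(\ref{eq.ker}).

Take the scalar product of~(\ref{eq.var}) with $\bp$ and integrate its modulus with
respect to $du$. By~(\ref{eq.ker}) and Fubini's theorem,
$\int_0^t|\xi|\,du\le{\rm const}+\frac1{1+\gamma}\int_0^t|\xi|\,du$. Hence
$\int_0^\infty|\xi|\,du<\infty$. The matrices $X(t,s)$ are uniformly bounded and tend to
zero as $t\to\infty$. So~(\ref{eq.var}) and the dominated convergence theorem give
$\bx(t)\to0$.
\smallskip

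(b) Each term $1/\mu_j$ is at most $L/2$, so there is $k$ with $L/4\le L_1\le3L/4$. Then
$\sqrt{L_1L_2}\ge\sqrt3\,L/4$, and the matrix $B$ from Lemma~\ref{l.slide} satisfies
$C\,r(B)<1$. Suppose that a law satisfying~(\ref{eq.TC}) has a trajectory that does not
tend to zero. Taking $J=[t,t+M]$ and $t\to\infty$, we get $M/2\le T+C\,r(B)M/2$, which
fails for large $M$.
\smallskip

(c) Let $A={\rm diag}\,(-\mu,-1)$ with a small $\mu>0$, and let $s=2\ln(1/\mu)$. If
$f(t)=c_1e^{-\mu t}+c_2e^{-t}$ and $\|f\|\le1$, then the identity
$f(1)-e^{-\mu}f(0)=c_2(e^{-1}-e^{-\mu})$ gives $|c_2|\le9$. Since
$|f(2s)-e^{-\mu s}f(s)|\le|c_2|e^{-s}$, we have
$$
q_A(2s)\ \le\ e^{-\mu s}+9\mu^2\ \le\ 1-\mu .
$$
Take $B$ from Lemma~\ref{l.slide}, so that $r(B)<2.1\sqrt\mu$. If a law has a trajectory
that does not tend to zero, then $\tau_A(J)\ge2s$ on $J=[t,t+6s]$ for large $t$. On the
other hand, $a_A(J)\le13s\sqrt\mu$, and hence $Ca_A(J)^\beta<\mu/2$ if $\mu$ is small
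enough. So every such law violates the modified restriction with $\eps=\mu/2$, although
the system is not stable.
\eop

\begin{thebibliography}{99}

\bibitem{B} N.\,E.~Barabanov, {\em Lyapunov indicator of discrete inclusions, I--III},
Autom. Remote Control, 49 (1988).

\bibitem{HM} J.\,P.~Hespanha and A.\,S.~Morse, {\em Stability of switched systems with
average dwell-time}, Proc. 38th IEEE Conf. on Decision and Control (1999), 2655--2660.

\bibitem{J} R.\,M.~Jungers, {\em The Joint Spectral Radius: Theory and Applications},
Springer, 2009.

\bibitem{KP} R.\,A.~Kamalov and V.\,Yu.~Protasov, {\em The length of switching intervals
of a stable linear system}, arXiv:2209.12219 (we follow its numbering). Journal version:
{\em On the length of switching intervals of a stable dynamical system}, Proc. Steklov
Inst. Math., 321 (2023), 149--157.

\bibitem{KS} S.~Karlin and W.\,J.~Studden, {\em Tchebycheff Systems: With Applications in
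Analysis and Statistics}, Interscience, 1966.

\bibitem{MP} T.~Mejstrik and V.\,Yu.~Protasov, {\em Stability under dwell time
constraints: discretization revisited}, arXiv:2402.04795.

\bibitem{ML} M.\,A.~M\"uller and D.~Liberzon, {\em Input/output-to-state stability and
state-norm estimators for switched nonlinear systems}, Automatica, 48 (2012), 2029--2039.

\bibitem{N} D.\,J.~Newman, {\em Derivative bounds for M\"untz polynomials},
J. Approx. Theory, 18 (1976), 360--362.

\bibitem{PJ} V.\,Yu.~Protasov and R.\,M.~Jungers, {\em Stability of linear switching
systems and Markov--Bernstein inequalities for exponents}, arXiv:1407.3927.

\bibitem{PK} V.\,Yu.~Protasov and R.~Kamalov, {\em Stability of linear systems with
bounded switching intervals}, arXiv:2205.15446.

\bibitem{PK2} V.\,Yu.~Protasov and R.~Kamalov, {\em How do the lengths of switching
intervals influence the stability of a dynamical system?}, Automatica, 171 (2025).

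\end{thebibliography}

\end{document}
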